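# Sharp Initialization Thresholds in Over-Parameterized Score Matching for a Single Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient descent fits a mixture of $n$ Gaussians to a single Gaussian by score matching, the loss can vanish while most student means escape to infinity. Suppose that the means start within distance $r$ of a point at distance $M$ from the ground truth. Zhang, Xu, Zhou, Fazel and Du showed that $r=\exp(-O(ndM^3))$ guarantees recovery of all means in dimension $d$, and that $r=\exp(-M/100)$ does not if the steps are small. They left the intermediate regime open.

We determine the largest admissible $r$ up to absolute constants, for all $n$, $d$ and $M$ and all non-summable step-size schedules below a fixed cap. It is of order $\exp(-M^2)$ for small steps, but $\exp(-\Theta(\log^2M))$ for a fixed step. No schedule beats the largest constant step by more than a polynomial factor.

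For fixed $n$ and $d$, Gaussian initialization has a threshold at the same scale. All means converge below it, exactly one converges above it, and every nonempty set of survivors occurs in the critical window. Finally, in high dimension, recovery is not monotone in the initialization variance.

## 1 Introduction

Score matching is the training objective behind diffusion models, and Gaussian mixtures are among the few models on which its dynamics can be analyzed (Shah et al., 2023). Zhang et al. (2025), cited below as [Z], studied an over-parameterized version with $n$ student means and one ground-truth Gaussian.

They found that the outcome is very sensitive to initialization. Let the means start near a point at a large distance $M$ from the ground truth.

- If their spread is at most $(10^8nd)^{-1}\exp(-10^6ndM^3)$, all means converge [Z, Theorem 3.2].
- A spread of $\exp(-M/100)$ can send all but one to infinity, provided the step size is below $1/(10M)$ [Z, Theorem 3.4].
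- Gaussian initialization with unit variance leaves one survivor with high probability [Z, Corollary 3.6].

They ask what happens between the extremes. We address the following question.

*How far can the initialization be enlarged before recovery fails, and what happens beyond that point?*

The answer is given by one number. For step sizes $\eta_\tau$, put $h_\tau=2\eta_\tau/n$ and

$$
A_\tau=M\prod_{s<\tau}(1-h_s),\qquad \Lambda=\prod_{\tau\ge0}\bigl(1+2h_\tau A_\tau^2\bigr). \tag{1}
$$

Our contributions are as follows.

- Every initialization with spread at most $c/\Lambda$ recovers all means, while an explicit one with spread $C/\Lambda$ loses at least half of them (Theorem 3.1). Both constants are absolute.
- We evaluate $\Lambda$ and bound it from below over all schedules (Proposition 3.2). Exponentially small initialization is needed only if the step size shrinks as $M$ grows.
- For Gaussian initialization of scale $\sigma$ and fixed $n,d$, we prove a zero–one law in $\sigma\Lambda$. When $\sigma\Lambda$ is of order one, every nonempty set of survivors has probability bounded away from zero (Theorem 3.3).
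- This law cannot be uniform in $d$. In high dimension, increasing $\sigma$ first destroys recovery and then restores it (Theorem 3.4).

### 1.1 Related Works

**Over-parameterized Gaussian mixtures.** The closest work is [Z]. We use its gradient formulas and its idea of following a moving reference point. Our Lemma C.4 extends its observation that the shortest distant mean is pushed outward. Xu et al. (2024) proved global convergence of gradient EM for the same teacher, and our use of the sum of squared norms as a potential follows them and [Z]. Wang et al. (2026) accelerate the local phase for the likelihood loss. Tyurin (2026) obtains recovery from arbitrary initialization by changing the objective to the reverse Fisher divergence. For the standard score matching loss, we know of no improvement on the initialization bounds of [Z].

**Step size and symmetry breaking.** Elkabetz and Cohen (2021) relate the separation of nearby trajectories to the negative curvature along them. Kim and Lee (2026) show that large steps counteract winner-takes-all dynamics in multi-pathway linear networks, by destabilizing sharp minima. Our mechanism is different: a large step crosses a region of negative curvature while amplifying perturbations much less than gradient flow does.

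### 1.2 Key Challenges

**Constant-factor accuracy.** Perturbations grow by a factor as large as $\exp(M^2)$, so even a small relative error in the growth rate is too costly. We use an exact Hessian formula for which the accumulated errors telescope.

**Instability does not imply escape.** Means that separate might merge again. We must follow them through a nonlinear stage, and then exclude stationary points of small positive loss with any number of means near the ground truth.

### 1.3 Preliminaries

We use the setting of [Z] at a fixed noise level, translated so that the ground truth is $\mathcal N(0,I_d)$. For $\mu_1,\dots,\mu_n\in\mathbb R^d$ with $n\ge2$, let

$$
w_i(x)=\frac{\exp(-\|x-\mu_i\|^2/2)}{\sum_j\exp(-\|x-\mu_j\|^2/2)},\qquad v(x)=\sum_iw_i(x)\mu_i,\qquad \mathcal L=\mathbb E\|v(x)\|^2,
$$

where $x\sim\mathcal N(0,I_d)$. Gradient descent is $\mu_i^{(\tau+1)}=\mu_i^{(\tau)}-\eta_\tau\nabla_{\mu_i}\mathcal L$. Schedules are fixed in advance and always satisfy $0<h_\tau\le1/2$ and $\sum_\tau h_\tau=\infty$.

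The means start near a point $a$ with $\|a\|=M\ge0$. We write $a=M\mathbf e$ with $\mathbf e$ a unit vector. A set $S\subseteq[n]$ is the *surviving set* if $\mu_i\to0$ for $i\in S$ and $\|\mu_i\|\to\infty$ for $i\notin S$. *Recovery* means that $S=[n]$.

## 2 Warm Up: Recovery under Large Noise

**Theorem 2.1.** *There are absolute constants $\rho_0,h_0>0$ such that, if $h_\tau\le h_0$ and $\max_i\|\mu_i^{(0)}\|\le\rho_0$, then recovery holds.*

Noise level $t$ multiplies all distances by $\exp(-t)$. If the noiseless means start within distance $M$ of the ground truth, then $t\ge\log M+C$ therefore suffices. This removes the term $\log n$ from the condition in [Z, Theorem 2.1]. By Theorem 3.1(ii) with $a=0$, the new condition is sharp up to the additive constant. The proof is in Appendix B.

**Proof Sketch.** All means descend a common potential $\Psi$. Near the origin, the negative curvature of $\Psi$ is bounded by the rate at which the average squared norm decreases. The diameter of the configuration can thus grow only by a bounded factor over the whole run. ∎

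## 3 Thresholds for Small Noise

### 3.1 The Recovery Radius Has Order $1/\Lambda$

**Theorem 3.1.** *There are absolute constants $c,C,h_0>0$ such that the following hold for all $n\ge2$, $d\ge1$, $M\ge0$ and all schedules with $h_\tau\le h_0$.*

*(i) If $\max_i\|\mu_i^{(0)}-a\|\le c/\Lambda$, then recovery holds.*

*(ii) Let $r\ge C/\Lambda$. Start $\lfloor n/2\rfloor$ means at $a$ and the others at $a+r\mathbf e$. Then the first group converges to $0$, the second diverges to infinity, and $\mathcal L\to0$.*

Let $r^*$ be the supremum of the radii around $a$ that guarantee recovery. The theorem says that $c/\Lambda\le r^*\le C/\Lambda$. It allows steps up to order $n$, whereas [Z, Theorem 3.2] takes $\eta=O(n^{-4}d^{-2})$. The proof is in Appendix D.1.

**Proof Sketch.** A cluster of coincident means moves along $A_\tau\mathbf e$, and there $\nabla^2\Psi=-2A_\tau^2\mathbf e\mathbf e^\top$. Small radial differences are therefore multiplied by $1+2h_\tau A_\tau^2$ at each step. If $r\Lambda$ is small, the cluster reaches the ball of Theorem 2.1 intact. If $r\Lambda$ is large, the leading group pulls away and reaches the origin while the other group is still far out. The loss is then too small for that group ever to return. ∎

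### 3.2 Exponentially Small Initialization Is Needed Only for Small Steps

Let $\kappa(h)=-\log(1-h)$ and

$$
I(M,h)=\frac1{\kappa(h)}\int_0^M\frac{\log(1+2hu^2)}u\,du=\frac{-\operatorname{Li}_2(-2hM^2)}{2\kappa(h)}.
$$

**Proposition 3.2.** *Every schedule with $h_\tau\le h\le 1/2$ satisfies $\log\Lambda\ge I(M,h)$. The constant schedule $h_\tau=h$ satisfies $\log\Lambda\le I(M,h)+\log(1+2hM^2)$.*

*Proof.* By concavity of the logarithm and convexity of $\kappa$,

$$
\log(1+2h_\tau A_\tau^2)\ge\frac{h_\tau}h\log(1+2hA_\tau^2)\ge\frac{\kappa(h_\tau)}{\kappa(h)}\log(1+2hA_\tau^2)\ge\frac1{\kappa(h)}\int_{A_{\tau+1}}^{A_\tau}\frac{\log(1+2hu^2)}u\,du.
$$

For the constant schedule, the last expression is at least $\log(1+2hA_{\tau+1}^2)$. Sum over $\tau$. ∎

For a constant schedule with $h\le h_0$, Theorem 3.1 gives the following as $M\to\infty$.

| Step $h=2\eta/n$ | $\log(1/r^*)$ |
|---|---|
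| $h\le M^{-4}$ | $M^2+O(1)$ |
| $h=1/M$ | $(\tfrac14+o(1))\,M\log^2M$ |
| $h$ fixed | $(1+o(1))\log^2M/\kappa(h)$ |

For a step size independent of $M$, as in [Z, Theorem 3.2], a quasi-polynomially small initialization is therefore enough. This is consistent with [Z, Theorem 3.4], whose step size shrinks with $M$. On the other hand, no schedule with $h_\tau\le h_0$ achieves an inverse-polynomial radius.

### 3.3 Random Initialization Has the Same Threshold

Now let $\mu_i^{(0)}=a+\sigma z_i$, with independent $z_i\sim\mathcal N(0,I_d)$.

**Theorem 3.3.** *For every $n\ge2$ there is $h_0(n)>0$ with the following property. Fix $d$, and take any sequence of centers $a$, scales $\sigma$ and schedules with $h_\tau\le h_0(n)$.*

*(i) If $\sigma\Lambda\to0$, the probability of recovery tends to one.*

*(ii) If $\sigma\Lambda\to\infty$, then with probability tending to one the initially shortest mean converges to $0$ and all others diverge.*

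*(iii) If $\sigma\Lambda$ stays in a compact subset of $(0,\infty)$, then every nonempty $S\subseteq[n]$ is the surviving set with probability bounded away from zero.*

The two behaviors found in [Z] thus cover all scales except a window around $1/\Lambda$. That window also contains every intermediate number of survivors. The proof is in Appendix D.2.

The experiments in [Z] use $n=5$, $\eta=0.01$ and $\sigma=10^{-7}$. They show recovery for $M=4$ and one survivor for $M=6$. Proposition 3.2 gives $\sigma\Lambda\approx0.6$ in the first case and $\sigma\Lambda>10^7$ in the second.

**Proof Sketch.** The initial norms typically differ by a constant multiple of $\sigma$, so the arguments for Theorem 3.1 give (i) and (ii). For (iii), place the means outside $S$ a distance $K/\Lambda$ behind those in $S$, for a large constant $K$. The outcome is stable under perturbations of size a small multiple of $1/\Lambda$. ∎

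### 3.4 Larger Initialization Can Restore Recovery in High Dimension

**Theorem 3.4.** *For every $n\ge2$ there is $C_n$ with the following property. Let $M\to\infty$, let $C_nM\le\log d=o(M^2)$, and use a constant schedule with $h\le M^{-4}$. With probability tending to one:*

*(i) $\sigma=\exp(-2M^2)$ gives recovery;*

*(ii) $\sigma=\exp(-M^2/2)$ leaves exactly one survivor;*

*(iii) $\sigma=M/\sqrt d$ gives recovery.*

The three scales are in increasing order. In (iii), the initial perturbations have norm about $M$. The proof is in Appendix D.3.

**Proof Sketch.** In (iii), the means nearly form a regular simplex of side length of order $M$. Two means then share appreciable posterior weight only on a set of probability $O(1/M)$. This lowers the curvature from order $M^2$ to $O(M)$, and the total amplification to $\exp(O(M))$. ∎

## 4 Conclusion

The recovery radius has order $1/\Lambda$, uniformly in the number of means and the dimension. For fixed $n$ and $d$, the same scale separates the two behaviors of Gaussian initialization.

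Our constants are not explicit, and we do not address convergence rates. We also do not show that the loss vanishes almost surely inside the critical window, which would require understanding the stationary points of larger loss.

## A Additional Preliminaries

In the proofs we allow mixture weights $\pi_i>0$ with $\sum_i\pi_i=1$. Define

$$
f(x)=\sum_i\pi_i\exp\bigl(\langle\mu_i,x\rangle-\tfrac12\|\mu_i\|^2\bigr),\qquad W_y(x)=\frac{\exp(\langle y,x\rangle-\frac12\|y\|^2)}{f(x)},\qquad w_i=\pi_iW_{\mu_i}.
$$

The first three derivatives of $\log f$ are the mean $v$, the covariance $\Sigma$ and the third central moment $\Theta$ of the points $\mu_i$ under the weights $w_i(x)$. Let $m=\sum_i\pi_i\mu_i$ and $\mathcal L=\mathbb E\|v\|^2$. We study

$$
\mu_i\leftarrow\mu_i-h_\tau G_i,\qquad G_i=\nabla_{\mu_i}\mathcal L/(2\pi_i),
$$

which is gradient descent when $\pi_i=1/n$. The *duration* of a sequence of steps is the sum of their $h_\tau$.

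As is usual in mean-field analyses (Chizat and Bach, 2018), we express the motion through a potential. With the means held fixed, put $p=\langle v,y-v\rangle$ and $\Psi(y)=\mathbb E[W_yp]$. For a unit vector $u$, write $v_u=\langle v,u\rangle$ and $\Sigma_{uu}=u^\top\Sigma u$.

**Lemma A.1.** *We have $G_i=\nabla\Psi(\mu_i)$, and*

$$
\nabla\Psi(y)=\mathbb E\,W_y\bigl[v+p\,(x-y)\bigr]=\mathbb E\,W_y\bigl[(1-p)v+\Sigma(y-2v)\bigr], \tag{2}
$$

$$
\partial_u^2\Psi(y)=\mathbb E\,W_y\bigl[(2-p)(\Sigma_{uu}-v_u^2)-2v_u\,u^\top\Sigma(y-2v)+\Theta[u,u,y-2v]-2\|\Sigma u\|^2\bigr], \tag{3}
$$

$$
\sum_i\pi_iG_i=\mathbb E[v-\Sigma v],\qquad \sum_i\pi_i\langle\mu_i,G_i\rangle=\mathbb E\bigl[\|v\|^2+\|\Sigma\|_F^2-2v^\top\Sigma v\bigr]. \tag{4}
$$

*Proof.* Direct differentiation gives the first formula in (2). It equals $G_i$ at $y=\mu_i$, because $\partial v/\partial\mu_i=w_i(I+(\mu_i-v)(x-\mu_i)^\top)$.

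Since $\mathbb E[W_y\phi]=\mathbb E[(\phi/f)(x+y)]$, we can also differentiate by moving $x$ and $y$ together in direction $u$. Under this motion,

$$
(1/f)'=-v_u/f,\qquad v'=\Sigma u,\qquad \Sigma'=\Theta[u,\cdot,\cdot],\qquad p'=v_u+u^\top\Sigma(y-2v).
$$

One differentiation gives the second formula in (2), and two give (3). Summing (2) and using $\sum_iw_i\mu_i\mu_i^\top=\Sigma+vv^\top$ gives (4). ∎

For equal weights, (2) at $y=\mu_i$ is [Z, Lemma B.1]. By (2), the means remain in their initial span. Coincident means remain coincident, and can be merged by adding their weights.

Let $a_\tau=A_\tau\mathbf e$ and $\Lambda_\tau=\prod_{s<\tau}(1+2h_sA_s^2)$. Since $h_sA_s^2\le A_s^2-A_{s+1}^2\le2h_sA_s^2$ and $A_s\to0$,

$$
1+A_\tau^2\le\Lambda/\Lambda_\tau\le\exp(2A_\tau^2). \tag{5}
$$

## B Proof of Theorem 2.1

Constants here are absolute. Suppose that $y$ and all means lie in the ball of radius $\rho=1/4$ about the origin. Put $D=\mathbb E[\|v\|^2+\|\Sigma\|_F^2]$.

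By Jensen's inequality, $W_y(x)\le\exp(\langle z,x\rangle+1/2)$ with $z=y-m$. Hence $\mathbb E[W_y\phi]\le C\,\mathbb E\phi(x+z)$ for $\phi\ge0$. For $0\le s\le1$ we have $w_i(x+sz)\le Cw_i(x)$, so $\Sigma(x+sz)\preceq C\Sigma(x)$. Integrating in $s$ gives $\|v(x+z)\|\le\|v(x)\|+C\|\Sigma(x)\|$. Therefore

$$
\mathbb EW_y\le C,\qquad \mathbb E\,W_y\bigl(\|v\|^2+\|\Sigma\|_F^2\bigr)\le CD. \tag{6}
$$

By (2) and Cauchy–Schwarz, $\|G_i\|^2\le CD$. Let $U=\sum_i\pi_i\|\mu_i\|^2$. Using (4) and $\|\Sigma\|\le\rho^2$, for small $h_0$ we get

$$
U_{\tau+1}\le U_\tau-2h_\tau(1-2\rho^2)D_\tau+Ch_\tau^2D_\tau\le U_\tau-h_\tau D_\tau.
$$

In (3) we have $|p|\le2\rho^2$, $\|\Sigma u\|^2\le\rho^2\Sigma_{uu}$ and $|\Theta[u,u,y-2v]|\le6\rho^2\Sigma_{uu}$. The bracket is thus bounded above by a constant, and below by

$$
(2-13\rho^2)\Sigma_{uu}-(2+5\rho^2)v_u^2\ge-3\|v\|^2.
$$

By (6), $-CD\,I\preceq\nabla^2\Psi\preceq CI$ on the ball. So $y\mapsto y-h_\tau\nabla\Psi(y)$ is $(1+Ch_\tau D_\tau)$-Lipschitz there.

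Suppose that all iterates before time $T$ lie in the ball. Then $\sum_{\tau<T}h_\tau D_\tau\le\rho_0^2$. For small $\rho_0$, the diameter at time $T$ is at most $2\rho_0\exp(C\rho_0^2)\le4\rho_0$. Every mean then has norm at most $\sqrt{U_T}+4\rho_0\le5\rho_0\le1/4$. By induction the iterates never leave the ball.

Since $\sum h_\tau=\infty$, we have $D_\tau\to0$ along a subsequence. Also $D=0$ only when all means are zero. By compactness and the monotonicity of $U$, it follows that $U_\tau\to0$. ∎

## C Preliminary Lemmas for Section 3

### C.1 The Linear Stage

Constants in this subsection are absolute.

**Lemma C.1.** *Let $B=1+\|a\|$ and $Br\le1$. If $y$ and all means are within $r$ of $a$, then*

$$
\|\nabla^2\Psi(y)+2aa^\top\|\le CB^3r,\qquad \Bigl\|\sum_i\pi_iG_i-m\Bigr\|\le CBr^2.
$$

*Proof.* Write $1/W_y=\sum_j\pi_j\exp(\xi_j)$, where $\xi_j=\langle\mu_j-y,x\rangle-(\|\mu_j\|^2-\|y\|^2)/2$. Each $\xi_j$ is Gaussian, with mean and standard deviation at most $2Br$ in absolute value. Convexity of $t\mapsto1/t$ gives

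$$
2-\sum_j\pi_j\exp(\xi_j)\le W_y\le\sum_j\pi_j\exp(-\xi_j).
$$

Hence $\mathbb E|W_y-1|\le CBr$.

Pointwise, $\|v-a\|\le r$, $|p|\le2Br$, $\|\Sigma\|\le r^2$ and $|\Theta[u,u,z]|\le2r^3\|z\|$. The bracket in (3) is therefore $-2\langle a,u\rangle^2+O(B^3r)$, which proves the first bound. The second follows from (4) and $v-m=\sum_i\pi_i(W_{\mu_i}-1)(\mu_i-a)$. ∎

Suppose now that $\max_i\|\mu_i^{(0)}-a\|\le r$. Put

$$
r_\tau=r\Lambda_\tau,\qquad B_\tau=1+A_\tau,\qquad \theta_\tau=B_\tau r_\tau,\qquad J_\tau=I+(\Lambda_\tau-1)\mathbf e\mathbf e^\top.
$$

Write $\delta_{ij}=\mu_j-\mu_i$ and $g_{ij}=\|\mu_j\|-\|\mu_i\|$.

**Lemma C.2.** *There is $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and suppose that $\theta_s\le\epsilon$ and $A_s\ge\rho_0/2$ for all $s<T$. Then*

$$
\|\mu_i^{(T)}-a_T\|\le5r_T,\qquad \|\delta_{ij}^{(T)}-J_T\delta_{ij}^{(0)}\|\le C\epsilon\Lambda_T\|\delta_{ij}^{(0)}\|. \tag{7}
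$$

*If moreover $A_s\ge2$ for all $s<T$, then*

$$
|g_{ij}^{(T)}-\Lambda_Tg_{ij}^{(0)}|\le C\epsilon r_T. \tag{8}
$$

*Proof.* We first show that

$$
\mathcal E:=\sum_{s<T}\frac{h_sB_s^2\theta_s}{1+2h_sA_s^2}\le C\epsilon.
$$

Each term, and in particular the last, is at most $\epsilon$. If $A_s\ge2$, then

$$
\theta_{s+1}\ge(1-h_s)(1+2h_sA_s^2)\theta_s\ge(1+h_sB_s^2/3)\theta_s.
$$

So the terms with $A_s\ge2$ and $s\le T-2$ telescope to at most $3\epsilon$. The steps with $\rho_0/2\le A_s<2$ have bounded duration, and they contribute at most $C\epsilon$.

We prove (7) at each time $\tau\le T$ by induction. For $s<\tau$, Lemma C.1 applies with center $a_s$ and radius $5r_s$. It gives

$$
\delta_{ij}^{(s+1)}=(I+2h_sa_sa_s^\top+E_s)\,\delta_{ij}^{(s)},\qquad \|E_s\|\le Ch_sB_s^2\theta_s.
$$

The product of these matrices differs from $J_\tau$ by at most $\Lambda_\tau(\exp(C\mathcal E)-1)$. This is the second bound in (7). It also shows that the diameter at time $\tau$ is at most $3r_\tau$.

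Lemma C.1 further gives $\|m_{s+1}-a_{s+1}\|\le\|m_s-a_s\|+Ch_s\theta_sr_s$. Since $r_s\le r_\tau/(1+2h_sA_s^2)$, we obtain $\|m_\tau-a_\tau\|\le r+C\mathcal Er_\tau\le2r_\tau$. This completes the induction.

For (8) we may assume $T\ge1$. Then $r\le\epsilon A_0$, and

$$
r_T\le\epsilon\,\frac{1+A_{T-1}^2}{1+A_{T-1}}\le2\epsilon A_T.
$$

A point $y$ within distance $b\le A/2$ of $A\mathbf e$ satisfies $0\le\|y\|-\langle y,\mathbf e\rangle\le b^2/A$. Hence $|g_{ij}-\langle\delta_{ij},\mathbf e\rangle|\le C\epsilon r_\tau$ at both $\tau=0$ and $\tau=T$. Now apply (7). ∎

### C.2 Small Loss Determines the Surviving Set

For the rest of Appendix C, assume $\pi_i\ge\pi_*>0$. Constants may depend on $\pi_*$. There are at most $1/\pi_*$ means, and we integrate over their span, so constants do not depend on $d$.

Suppose that some mean has norm at most $b$, where $b\ge1$. Comparison with that mean gives

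$$
w_j\le C\exp\bigl(\|\mu_j\|\|x\|-\|\mu_j\|^2/2+b\|x\|+b^2/2\bigr).
$$

It follows that

$$
w_j\le C\exp(-\|\mu_j\|^2/8)\ \text{ if }\|\mu_j\|\ge4(b+\|x\|),\qquad\text{and}\qquad w_j\|\mu_j\|^k\le C_k(b+\|x\|)^k\ \text{ always}. \tag{9}
$$

For $S\subseteq[n]$, let $\mathcal L_S$ be the loss of the means in $S$ with renormalized weights.

**Lemma C.3.** *Let $\Omega_b=\{\min_i\|\mu_i\|\le b\}$, where $b\ge1$.*

*(a) On $\Omega_b$, each derivative of $\mathcal L$ is bounded by a polynomial in $b$.*

*(b) Suppose that $S$ contains a mean of norm at most $b$, and all means outside $S$ have norm at least $R$. Then $\mathcal L-\mathcal L_S$ and its gradient tend to zero uniformly as $R\to\infty$ with $b$ fixed.*

*(c) For $0<\rho<R$ there is $\ell>0$ such that no configuration in $\Omega_1$ with $\mathcal L<\ell$ has a mean with norm in $[\rho,R]$.*

*Proof.* Each derivative of $\|v\|^2$ in the means is a polynomial in $x$, the $w_j$ and the $\mu_j$. Every monomial that contains $\mu_j$ also contains $w_j$. So (9) gives (a).

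For (b), the region $4(b+\|x\|)>R$ contributes $o(1)$ by the same bound. On its complement, (9) shows that monomials involving an index outside $S$ are negligible. There the weights in $S$ equal their renormalized versions up to a factor $1+o(1)$.

If (c) fails, take a sequence of counterexamples with $\mathcal L\to0$. Pass to a subsequence on which the number of means is constant, the weights converge, and each mean converges or tends to infinity. By (b), the finite limits form a mixture with zero loss. Then $v\equiv0$ and $\Sigma\equiv0$, so all these limits are zero. But one of them has norm in $[\rho,R]$. ∎

**Lemma C.4.** *There is $R_0\ge2$ with the following property. If each mean has norm at most $1$ ("near") or at least $R_0$ ("far"), and both kinds occur, then $\nabla\mathcal L\ne0$.*

*Proof.* Let $\mu_1$ be near, and let $\mu_2=Ru$ be a shortest far mean, with $\|u\|=1$. Put $\zeta=x-\mu_2/2$. For far $j$, the inequality $\|\mu_j\|\ge R$ gives

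$$
w_j/w_2\le C\exp\bigl(\langle\delta_{2j},\zeta\rangle-\|\delta_{2j}\|^2/4\bigr),\qquad\text{hence}\qquad w_j\|\delta_{2j}\|^k\le C_k(1+\|\zeta\|)^k. \tag{10}
$$

Let $P$ be the probability measure with density $w_2/\mathbb Ew_2$ relative to the standard Gaussian. On the ball $\|\zeta-3u\|\le1$, all ratios $w_j/w_2$ are bounded. For far $j$ this is (10), and for near $j$ we use $w_j/w_2\le C\exp(\|x\|-R\langle u,\zeta\rangle)$. Thus $\mathbb Ew_2\ge c\exp(-R^2/8-2R)$. On the other hand,

$$
w_2\le\sqrt{w_2/w_1}\le C\exp\bigl(\langle\mu_2,x\rangle/2+\|x\|/2-R^2/4\bigr).
$$

So the Lebesgue density of $P$ is at most $C\exp(3R-\|\zeta\|^2/4)$. This gives $\mathbb E_P\|\zeta\|^k\le C_kR^{k/2}$.

Let $F=\sum_{j\text{ far}}w_j$. By (10), as $R\to\infty$,

$$
x/R=u/2+o(1),\qquad v/R=Fu+o(1),\qquad \Sigma_{uu}/R^2=F(1-F)+o(1).
$$

The errors vanish in every $L^k(P)$, uniformly over configurations.

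The log-density of $P$ has first derivative $\langle u,\mu_2-v-x\rangle$ and second derivative $-1-\Sigma_{uu}$ along $u$. Integration by parts gives

$$
\mathbb E_P\langle u,\mu_2-v-x\rangle^2=1+\mathbb E_P\Sigma_{uu}.
$$

Dividing by $R^2$ yields $\mathbb E_P(\tfrac12-F)^2=\mathbb E_PF(1-F)+o(1)$. These two integrands add up to $1/4$, so $\mathbb E_PF(1-F)\to1/8$. By the first formula in (2),

$$
\frac{\langle u,\nabla_{\mu_2}\mathcal L\rangle}{2\,\mathbb Ew_2}=\mathbb E_P\bigl[v_u+\langle v,\mu_2-v\rangle\langle u,x-\mu_2\rangle\bigr]=-\Bigl(\frac1{16}+o(1)\Bigr)R^3.
$$

This is negative for large $R$. ∎

**Lemma C.5.** *There are $\ell,h_0(\pi_*)>0$ with the following property. Suppose that $h_\tau\le h_0(\pi_*)$, and that at some time $\mathcal L<\ell$ and $S=\{i:\|\mu_i\|<1\}$ is nonempty. Then $S$ is the surviving set and $\mathcal L\to0$.*

*Proof.* Take $\ell$ from Lemma C.3(c) for the interval $[1/4,R_0]$. The means in $S$ then have norm below $1/4$, and the others have norm above $R_0$.

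By Lemma C.3(a), for small $h_0(\pi_*)$ a step moves each mean by at most $1/2$. The step therefore stays in $\Omega_1$, and it lowers the loss by at least $\frac14h_\tau\|\nabla\mathcal L\|^2$. By induction, the loss decreases and no norm ever crosses $[1/4,R_0]$.

Since $\sum h_\tau=\infty$, the gradient tends to zero along a subsequence. Refine it so that each mean converges or tends to infinity. By Lemma C.3(b), the finite limits form a stationary point of the reduced loss. By Lemma C.4 none of them is far, so all have norm at most $1/4$. The second identity in (4) then forces them to be zero.

Hence $\mathcal L\to0$ along the subsequence, and by monotonicity along the whole sequence. Apply Lemma C.3(c) with arbitrary $\rho$ and $R$ to conclude. ∎

### C.3 The Nonlinear Stage

Call a configuration *settled* if $\|\mu_1\|<1/2$, $\|\mu_j\|>2$ for all $j\ne1$, and $\mathcal L<\ell/2$. By Lemma C.5, its surviving set is $\{1\}$.

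Abbreviate $\delta_j=\delta_{1j}$ and $g_j=g_{1j}$. We assume $h_\tau\le h_0(\pi_*)$, and may decrease this cap by amounts depending only on $\pi_*$.

**Lemma C.6.** *For each $\beta\in(0,1)$ there is $R\ge1$ with the following property. Suppose that initially, for all $j\ne1$,*

$$
\|\mu_j\|\ge R,\qquad g_j\ge\beta\|\delta_j\|,\qquad g_j\ge\beta/(1+\|\mu_1\|).
$$

*Then the iterates reach a settled configuration. The duration and all norms until then are bounded in terms of $\beta$, $\pi_*$ and a bound on the initial norms.*

*Proof.* **Step 1: the gradient when the leader is far out.** Let $A=\|\mu_1\|$ and $u=\mu_1/A$, and define

$$
q_j=\frac{\|\mu_j\|^2-A^2}2,\qquad Z=\sum_j\pi_je^{-q_j},\qquad \bar q=\frac1Z\sum_j\pi_jq_je^{-q_j},\qquad s_i=\frac{e^{-q_i}(1+\bar q-q_i)}Z.
$$

Fix $\gamma>0$. We claim that, uniformly over configurations with $g_j\ge\gamma\|\delta_j\|$ for all $j$,

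$$
G_i/A=s_iu+o(1)\qquad(A\to\infty). \tag{11}
$$

It suffices to consider sequences along which the weights and $u$ converge, and each $q_j$ converges in $[0,\infty]$. We use the second formula in (2). The region $\|x\|>\gamma A/2$ is negligible, by (9) with $b=A$.

We have $q_j\ge Ag_j\ge\gamma A\|\delta_j\|$. For $\|x\|\le\gamma A/2$ and $y=\mu_i$, this gives

$$
W_{\mu_j}\le Ce^{-q_j/2},\qquad \|v-\mu_1\|\le C_\gamma/A,\qquad \|\Sigma\|\le C_\gamma/A^2,\qquad |p|\le C_\gamma(1+q_i).
$$

So the integrand divided by $A$ is bounded on this region, and its $\Sigma$ term tends to zero. Indices with $q_j\to\infty$ contribute nothing in the limit.

For the other indices, $\delta_j\to0$ and $\langle v,\delta_j\rangle=q_j+o(1)$. For fixed $x$ and bounded $q_i$, it follows that $W_{\mu_i}=e^{-q_i}/Z+o(1)$ and $p=q_i-\bar q+o(1)$. Dominated convergence proves (11).

**Step 2: the leader pulls away.** Since $\pi_*\le Z\le1$, we have $1\le s_1\le C$. If $A\ge1$ and $g_j\ge\beta/(1+A)$, then $q_j\ge\beta/2$. Using $|1+\bar q-q_j|\le\max(1+\bar q,q_j)$, we get $|s_j|\le e^{-\beta/2}s_1$.

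Put $\lambda=(1-e^{-\beta/2})/2$. By (11), there is $\bar A=\bar A(\beta,\gamma,\pi_*)\ge1$ such that, for $A\ge\bar A$, a step of size $h$ satisfies

$$
\tfrac12hA\le A-A'\le C_1hA,\qquad g_j'\ge g_j+\lambda hA,\qquad \|\delta_j'\|\le\|\delta_j\|+C_1hA.
$$

Primes denote values after the step, and $C_1\ge1$ depends only on $\pi_*$.

Choose $\gamma=\min(\beta,\lambda/C_1)$, and take $\bar A\ge C_1/\lambda$. Then $g_j\ge\gamma\|\delta_j\|$ is preserved. So is $g_j\ge\beta/(1+A)$, because $1/(1+A)$ increases by at most $C_1h$.

Thus $A<\bar A$ after duration $O(1+\log(1+A^{(0)}))$. Until then each $\|\delta_j\|$ grows by at most $2C_1A^{(0)}$. At the first time with $A<\bar A$,

$$
\|\mu_j\|\ge A+g_j^{(0)}+\gamma(A^{(0)}-A)\ge\gamma R\qquad(j\ne1).
$$

**Step 3: the leader arrives.** Fix $\omega\in(0,1/2)$ with $2\omega^2<\ell/2$. Apply Lemma C.3(b) with $\mathcal L_{\{1\}}=\|\mu_1\|^2$. If $R$ is large, then whenever $\|\mu_1\|\le\bar A$ and the other norms are at least $\gamma R/2$,

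$$
\|G_1-\mu_1/\pi_1\|\le\omega/2,\qquad \|G_j\|\le1\ \ (j\ne1),\qquad \mathcal L\le\|\mu_1\|^2+\omega^2.
$$

For $h\le\pi_*$, each step multiplies $\|\mu_1\|$ by at most $1-h/2$ until $\|\mu_1\|<\omega$. This takes duration at most $1+2\log(\bar A/\omega)$, and the other means move by at most that amount. For large $R$ their norms stay above $\gamma R/2>2$. The resulting configuration is settled. ∎

**Lemma C.7.** *For each $\gamma\in(0,1]$ there is $K=K(\gamma,\pi_*)\ge1$ with the following property. Suppose that*

$$
\max_i\|\mu_i^{(0)}-a\|\le r,\qquad g_j^{(0)}\ge\gamma r\ \ (j\ne1),\qquad r\Lambda\ge K.
$$

*Then the iterates reach a settled configuration. The duration and all norms until then are bounded in terms of $\gamma$, $\pi_*$ and a bound on $M+r$.*

*Proof.* Let $\epsilon$ be a small absolute multiple of $\gamma$, and put $\beta=\gamma\epsilon/20$. Take $R$ from Lemma C.6, and set $\alpha=20R/\gamma$ and $K=\alpha\exp(2\alpha^2)$.

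Let $T$ be the first time at which $\theta_T>\epsilon$ or $A_T<\alpha$. By Lemma C.2, at time $T$,

$$
\|\mu_i-a_T\|\le5r_T,\qquad g_j\ge\gamma r_T/2\ge\beta\|\delta_j\|.
$$

If $A_T<\alpha$, then (5) gives $r_T\ge K\exp(-2\alpha^2)=\alpha$. In every case, therefore, $\theta_T>\epsilon$ and $\max(A_T,r_T)\ge\alpha$. There are two possibilities.

- If $r_T\le A_T/10$, all norms are at least $A_T/2\ge R$, and $(1+\|\mu_1\|)g_j\ge\gamma\theta_T/4\ge\beta$.
- If $r_T>A_T/10$, then $r_T\ge\alpha/10$, so $\|\mu_j\|\ge g_j\ge R\ge1$.

Either way, Lemma C.6 applies at time $T$. The duration before $T$ is at most $1+\log(1+M)$, and the norms up to $T$ are at most $M+5r\exp(2M^2)$. ∎

## D Proofs for Section 3

### D.1 Proof of Theorem 3.1

(i) Let $r=c/\Lambda$. By (5), $\theta_s\le c(1+A_s)/(1+A_s^2)\le2c$ for every $s$. Let $T$ be the first time with $A_T<\rho_0/2$. For small $c$, Lemma C.2 gives $\|\mu_i^{(T)}\|\le\rho_0/2+5c\le\rho_0$. Theorem 2.1 applies from time $T$.

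(ii) Merge each group into one mean. Both weights are at least $1/3$. Apply Lemmas C.7 and C.5 with $\gamma=1$ and $\pi_*=1/3$. All constants are then absolute. ∎

### D.2 Proof of Theorem 3.3

Take $\pi_*=1/n$. Part (i) follows from Theorem 3.1(i), because the law of $\max_i\|z_i\|$ is fixed.

**Part (ii).** Fix $\Gamma\ge1$ and $\omega>0$. For $i\ne j$, let $Y=2a/\sigma+z_i+z_j$. It is independent of $z_j-z_i$, so

$$
\frac{\|\mu_j\|^2-\|\mu_i\|^2}{\sigma^2}=\langle z_j-z_i,Y\rangle=\sqrt2\,\xi\,\|Y\|
$$

for a standard normal $\xi$. Each of the events $|\xi|\le\omega$ and $\|Y\|\le\omega$ has probability at most $\omega$, whatever $a$ and $\sigma$ are.

If $\max_k\|z_k\|\le\Gamma$, then $\|\mu_i\|+\|\mu_j\|\le\sigma(\|Y\|+2\Gamma)$. Thus, with probability at least $1-n^2\omega-\Pr(\max_k\|z_k\|>\Gamma)$, all means lie within $r=\Gamma\sigma$ of $a$, and

$$
|g_{ij}|\ge\frac{\sigma\omega^2}{\omega+2\Gamma}\qquad(i\ne j).
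$$

On this event, Lemmas C.7 and C.5 apply to the shortest mean once $\sigma\Lambda$ is large enough. Let $\Gamma\to\infty$ and $\omega\to0$.

**Part (iii).** We find constants $K$ and $\omega$ such that $S$ is the surviving set whenever

$$
\|\mu_i^{(0)}-a\|\le\omega/\Lambda\quad(i\in S),\qquad \|\mu_j^{(0)}-a-K\mathbf e/\Lambda\|\le\omega/\Lambda\quad(j\notin S). \tag{12}
$$

This suffices, since (12) has probability bounded below when $\sigma\Lambda$ lies in a compact subset of $(0,\infty)$. The case $S=[n]$ is Theorem 3.1(i), so assume $S\ne[n]$.

Let $K=K(1/40,1/n)$, $r=2K/\Lambda$ and $\omega\le1/4$. Fix $\epsilon\le\epsilon_0$ such that $C\epsilon\le1/8$ in (7) and (8). Choose $\alpha\ge2$ with $2K(1+A)/(1+A^2)\le\epsilon$ for all $A\ge\alpha$. Let $T$ be the first time with $A_T<\alpha$.

By (5), Lemma C.2 applies up to time $T$. At that time:

- all means are within $5r_T\le10K$ of $a_T$;
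- each of the two groups has diameter at most $4\omega$;
- $g_{ij}\ge r_T/8$ for $i\in S$ and $j\notin S$, because $g_{ij}^{(0)}\ge r/4$.

Form a comparison configuration by moving each group onto one of its members, and merge the coincident means. It satisfies Lemma C.7 with center $a_T$, radius $5r_T$, $\gamma=1/40$ and the remaining schedule, since $5r_T\Lambda/\Lambda_T=10K$.

We have $A_T+5r_T\le\alpha+10K$. The comparison trajectory therefore becomes settled within a bounded duration, and stays in a bounded set until then. These bounds do not depend on $M$, $\omega$ or the schedule.

The $G_i$ are Lipschitz on bounded sets. By the discrete Grönwall inequality, for small $\omega$ the true trajectory stays within $C\omega$ of the comparison trajectory during this period. It therefore reaches a configuration with $\mathcal L<\ell$ and $\{i:\|\mu_i\|<1\}=S$. Lemma C.5 completes the proof. ∎

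### D.3 Proof of Theorem 3.4

Constants here depend only on $n$. By Proposition 3.2, $\log\Lambda=M^2+O(1)$. With probability tending to one, $\|z_i\|\le2\sqrt d$ for all $i$. Part (i) then follows from Theorem 3.1(i).

**Part (ii).** Let $r=2\sigma\sqrt d$, and let $T$ be the first time with $\Lambda_T\ge d$. Then $\Lambda_T\le2d$. Also $\log\Lambda_T\ge(M^2-A_T^2)/2$, so $A_T=(1-o(1))M$.

Lemma C.2 applies with $\epsilon=2(1+M)\sigma d^{3/2}$, and $\epsilon\sqrt d\to0$. Hence

$$
\mu_i^{(T)}=a_T+o(1),\qquad \delta_{ij}^{(T)}=\sigma\Lambda_T\bigl(\langle z_j-z_i,\mathbf e\rangle\,\mathbf e+o(1)\bigr).
$$

For a large fixed $\Gamma$, with probability arbitrarily close to one, the numbers $\langle z_i,\mathbf e\rangle$ lie in $[-\Gamma,\Gamma]$ and are $1/\Gamma$-separated. Give the smallest the index $1$. At time $T$, for $j\ne1$,

$$
\|\delta_j\|\le3\Gamma\sigma\Lambda_T,\qquad g_j\ge\Bigl\langle\delta_j,\frac{\mu_1}{\|\mu_1\|}\Bigr\rangle\ge\frac{\sigma\Lambda_T}{2\Gamma}.
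$$

Restart with center $\mu_1^{(T)}$. The product (1) for this center is $\exp((1-o(1))M^2)$, which is much larger than $1/\sigma$. Lemmas C.7 and C.5 give the claim.

**Part (iii).** Apply Gram–Schmidt to $a,z_1,\dots,z_n$. With probability tending to one, this gives orthonormal vectors $\mathbf e_1,\dots,\mathbf e_n\perp a$ with $\|z_i/\sqrt d-\mathbf e_i\|\le d^{-1/4}$. We work in this $(n+1)$-dimensional span. We compare with the trajectory started at $\nu_i=a+M\mathbf e_i$, which is within $Md^{-1/4}$ of $\mu_i^{(0)}$.

*The symmetric trajectory.* Put $u_i=\mathbf e_i-\frac1n\sum_j\mathbf e_j$. Initially $\nu_i=m+\rho u_i$, with $m\perp u_i$, $\|m\|\le2M$ and $\rho=M$. At any configuration of this form, $w_i\propto\exp(\rho\xi_i)$, where the $\xi_i=\langle\mathbf e_i,x\rangle$ are independent standard normals. So

$$
\mathcal L=\|m\|^2+\rho^2\,\mathbb E[Q-1/n],\qquad Q=\sum_iw_i^2.
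$$

Permutation symmetry and (4) give $G_i=m+\chi(\rho)u_i$. Differentiating $\mathcal L$ in $\rho$ identifies

$$
\chi(\rho)=\frac\rho{1-1/n}\,\mathbb E\Bigl[Q-\frac1n+\frac\rho2\,\partial_\rho Q\Bigr].
$$

The form is thus preserved, with $m\leftarrow(1-h)m$ and $\rho\leftarrow\rho-h\chi(\rho)$.

We have $\log Q=\psi(2\rho)-2\psi(\rho)$ for the convex function $\psi(\rho)=\log\sum_i\exp(\rho\xi_i)$, so $\partial_\rho Q\ge0$. Moreover, $\rho\,\partial_\rho w_i=w_i(\log w_i-\sum_jw_j\log w_j)$ is bounded, and it tends to zero almost surely as $\rho\to\infty$. Hence

$$
0<\chi(\rho)\le C\rho\quad(\rho>0),\qquad \chi(\rho)/\rho\to1\quad(\rho\to\infty). \tag{13}
$$

*Its curvature.* Stein's lemma gives $\mathbb E\operatorname{tr}\Sigma=\mathbb E\langle x,v\rangle$. For any configuration, therefore,

$$
\mathcal L=\mathbb E\sum_iw_ic_i,\qquad c_i=\|\mu_i\|^2-\langle x,\mu_i\rangle.
$$

Differentiate twice along a unit direction in parameter space, at a symmetric configuration. With $B=1+\|m\|+\rho$, we have $|c_i'|\le C(B+\|x\|)$ and $|c_i''|\le2$. The $k$th derivative of $w_i$ is at most $C(B+\|x\|)^kw_i(1-w_i)$ in absolute value, for $k=1,2$.

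Since $\sum_iw_i''=0$ and all norms are equal,

$$
\sum_iw_i''c_i=\sum_iw_i''\,\rho\,(\xi_{\max}-\xi_i).
$$

Treating the maximal index and the other indices separately gives

$$
w_i(1-w_i)\bigl(1+\rho(\xi_{\max}-\xi_i)\bigr)\le C\sum_{j<k}\exp(-\rho|\xi_j-\xi_k|/2).
$$

Taking expectations, we obtain

$$
\|\nabla^2\mathcal L\|\le CB^2/(1+\rho). \tag{14}
$$

*Total amplification.* By (13), there is $\rho_1\ge1$ with $\rho/2\le\chi(\rho)\le3\rho/2$ for $\rho\ge\rho_1$. While $\rho\ge\rho_1$, each step multiplies both $\rho$ and $\|m\|^2/\rho$ by at most $1-h/4$. Both quantities start at most $4M$.

When $\rho$ first drops below $\rho_1$, we have $\|m\|^2\le CM$. Since $\chi$ is continuous and positive, a further duration $O(\log M)$ brings both $\|m\|$ and $\rho$ below $\rho_0/4$. Call this time $T$. Summing (14) over the two phases gives

$$
\sum_{\tau<T}h\bigl(1+\|\nabla^2\mathcal L(\nu^{(\tau)})\|\bigr)\le CM.
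$$

By Lemma C.3(a), the Hessian changes by at most $1$ within distance $M^{-C'}$ of this trajectory, for a suitable constant $C'$. As long as the true trajectory stays that close, the discrete Grönwall inequality bounds their distance by $CMd^{-1/4}\exp(CM)$. For large $C_n$ this is $o(M^{-C'})$, so the bound holds up to time $T$ by induction.

All true means then have norm at most $\rho_0$ at time $T$, and Theorem 2.1 gives recovery. ∎
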